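\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\hM}{\hat M}
\newcommand{\hn}{\hat n}
\newcommand{\hg}{\hat g}
\newcommand{\D}{\mathscr D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\Oh}{\mathcal O}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\R}{\mathbb R}
\newcommand{\IM}{\operatorname{im}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{{\textstyle\bigwedge^2}}

\begin{document}

\title{Rolling Manifolds in Codimension One:\\ Controllability and a Berger-Type Theorem}
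\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(\hM,\hg)$ be a connected complete oriented Riemannian manifold of dimension $n+1\geq3$. We ask whether some $n$-dimensional manifold rolls on $\hM$, without spinning or slipping, in a completely controllable way, and we show that there are only four possible obstructions. One is a complete totally geodesic hypersurface. The others are an open subset which is a twisted product, one which carries a non-proportional metric with the same geodesics, and one which is irreducible locally symmetric of rank at least two. If none is present, every closed oriented $n$-manifold with holonomy $SO(n)$ rolls controllably once it is scaled down enough. If one is present and $\hg$ is real analytic, no complete $n$-manifold does. The proof rests on a theorem of Berger--Simons type for hyperplanes which are parallel transported along curves tangent to them. In arbitrary codimension and for $n\geq2$, we also prove that the existence of a controllably rolling $n$-manifold depends only on the unparametrized geodesics of the complete metric $\hg$, and that it holds for generic $\hg$.
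\end{abstract}

\tableofcontents

\section{Introduction}

This paper is concerned with the rolling, without spinning or slipping, of a Riemannian manifold $(M,g)$ of dimension $n\geq2$ on a Riemannian manifold $(\hM,\hg)$ of larger dimension $\hn$. The corresponding control system $\Sigma_R$ was defined by Mortada, Kokkonen and Chitour \cite{MKC}, following the work done for equal dimensions, cf.\ \cite{AS,CK,Grong}. The central question is to read its complete controllability from the geometry.

Little is known when $n<\hn$. It is proved in \cite{MKC} that a complete totally geodesic submanifold of $\hM$, of dimension at least $n$ and less than $\hn$, prevents controllability for every $M$. The case $(n,\hn)=(2,3)$ is taken up by Mortada, Chitour, Kokkonen and Wehbe \cite{MCKW}. They show that a non-open orbit has dimension $2$, $5$, $6$ or $7$, and describe the orbits of dimensions $2$ and $5$ and some of dimension $7$. Even in these dimensions, it has not been known which manifolds $\hM$ admit a controllable rolling.

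We answer this question for $\hn=n+1$, in every dimension $\hn\geq3$, when $\hg$ is real analytic (Theorem \ref{main}). There is an $n$-manifold which rolls controllably on $\hM$ if and only if $\hM$ has no complete totally geodesic hypersurface and no open subset of one of the following types:
\begin{itemize}
\item[(T)] a twisted product;
\item[(E)] a manifold with a non-proportional geodesically equivalent metric;
\item[(S)] an irreducible locally symmetric space of rank at least two.
\end{itemize}
The condition remains sufficient for smooth metrics. When it holds, any closed oriented manifold with holonomy $SO(n)$ will do after a large enough reduction of scale, for instance a small round sphere. To our knowledge, the obstruction (E) has not been noticed before in the rolling problem.

The first step is to forget $M$ and keep only the plane of contact. This plane is parallel transported along curves tangent to it, which defines a distribution $\D$ on the Grassmann bundle of $\hM$. In any codimension, some manifold rolls controllably if and only if $\D$ is controllable (Theorem \ref{small}). This property is projectively invariant, and it is generic (Proposition \ref{generic}).

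The main step is Theorem \ref{berger}, which shows that in codimension one every non-open orbit of $\D$ comes from one of the four obstructions. It should be compared with the theorem of Berger \cite{Berger} and Simons \cite{Simons}: if parallel transport along \emph{all} curves is not transitive on hyperplanes, then the manifold is locally a product or of type (S). Here only the curves tangent to the moving hyperplane are allowed, and the transports no longer form a linear group. The fibres of an orbit are a priori arbitrary submanifolds of spheres. Section \ref{sec:alg} shows that the symmetries of the curvature tensor force them to be degenerate, or to be quadrics, or to be invariant under a holonomy system. Simons' theorem is used in the last case.

Transport of a subspace along curves tangent to it also underlies Gray's weak holonomy \cite{Gray,Alex}, where a structure group is given in advance. The study of normal spaces of orbits in spheres is inspired by Olmos \cite{Olmos}, and the use of the second Bianchi identity on a pointwise splitting of the curvature by Szab\'o \cite{Szabo}. Proposition \ref{generic} is a transversality argument of the kind by which generic metrics are shown to have no totally geodesic submanifolds, cf.\ \cite{MW,LP}.

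Two questions are left open. We do not list the obstructions in codimension greater than one. When there is no obstruction, we do not decide controllability for every prescribed $M$, for instance for a large one or one with special holonomy.

\section{Notations}\label{sec:not}

The manifolds $(M,g)$ and $(\hM,\hg)$ are smooth, connected, complete and oriented, and $2\leq n<\hn$. The state space $Q$ is the connected manifold of all $q=(x,\hat x;A)$, where $A:T_xM\to T_{\hat x}\hM$ is a linear isometric embedding. The trajectories of $\Sigma_R$, or rolling curves, are the curves $(\gamma,\hat\gamma;A)$ with $A$ parallel and $\dot{\hat\gamma}=A\dot\gamma$. By the bracket formula of \cite{MKC}, the vertical vectors
\begin{equation}\label{rol}
\mathsf{Rol}_q(X,Y)=AR(X,Y)-\hat R(AX,AY)A
\end{equation}
are tangent to the rolling orbits. We use the Orbit Theorem, and Nagano's theorem that the tangent space to an orbit of an analytic distribution is spanned by iterated brackets, cf.\ \cite{AS}.

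Let $E$ be a Euclidean space. We identify $\bw E$ with $\mathfrak{so}(E)$ by $\ip{KX}{Y}=\ip{K}{X\wedge Y}$. A \emph{curvature operator} is a symmetric endomorphism of $\bw E$ satisfying the first Bianchi identity. That of the unit sphere is the identity. Exactness of the Koszul complex gives the following fact: if $\chi$ is a linear map from a subspace $U\subset E$ to $\bw E$ and $\chi(\nu)\wedge\nu=0$ for all $\nu\in U$, then $\chi(\nu)=y\wedge\nu$ for a fixed $y\in E$.

We need three results on holonomy. A subalgebra of $\mathfrak{so}(E)$ is called transitive if its connected group is transitive on the unit sphere.
\begin{itemize}
\item[(H1)] Let $\fk\subset\mathfrak{so}(E)$ be irreducible and not transitive, and let $W\neq0$ be a curvature operator with $\IM W\subset\fk$. Then $W$ is $\fk$-invariant \cite{Simons}, so it is the curvature operator of an irreducible symmetric space. Consequently \cite{Helgason}, $\IM W=\fk$, the Ricci tensor of $W$ is a nonzero multiple $\rho$ of the metric, and the commutant of $\fk$ is $\R$ or $\R\oplus\R I$, where $I\in\fk$ and $I^2=-1$.
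\item[(H2)] A Riemannian manifold with irreducible non-transitive holonomy algebra is locally symmetric of rank at least two \cite{Berger,Simons}.
\item[(H3)] The affine holonomy group of a complete Riemannian manifold of dimension at least two with irreducible restricted holonomy contains all translations \cite[Ch.~IV, \S7]{KN}.
\end{itemize}

To \emph{shrink} a manifold is to replace it by a nonempty connected open subset. In this way, finitely many smooth bundle maps may always be assumed to have constant rank.

\section{The Rolling of Tangent Planes}

\subsection{The Distribution $\D$}

\begin{definition}
Let $\pi:G\to\hM$ be the bundle of oriented tangent $n$-planes. We denote by $\D$ the rank $n$ distribution on $G$ whose tangent curves are the curves $(\hat\gamma(t),V(t))$ such that $V(t)$ is parallel and contains $\dot{\hat\gamma}(t)$.
\end{definition}

The map $q\mapsto\IM A$ from $Q$ onto $G$ sends rolling curves to curves tangent to $\D$. Since $M$ is complete, every curve tangent to $\D$ lifts to a rolling curve with any prescribed initial point above its origin.

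\begin{remark}\label{proj}
The conditions $\dot{\hat\gamma}\in V$ and $\hat\nabla_{\dot{\hat\gamma}}V\subset V$ do not change if $\hat\nabla_XY$ is replaced by $\hat\nabla_XY+\Upsilon(X)Y+\Upsilon(Y)X$ for a one-form $\Upsilon$. Hence $\D$ depends only on the unparametrized geodesics of $\hg$.
\end{remark}

\begin{theorem}\label{small}
For $2\leq n<\hn$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma_R$ is completely controllable for some $(M,g)$ of dimension $n$.
\item[(ii)] $\D$ is completely controllable.
\item[(iii)] For every compact $(M,g)$ with holonomy group $SO(n)$, the rolling of $(M,\varepsilon^2g)$ on $\hM$ is completely controllable for all small enough $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only $(ii)\Rightarrow(iii)$ needs an argument. Dividing $A$ by $\varepsilon$, we regard the rolling of $(M,\varepsilon^2g)$ as the system $\dot{\hat\gamma}=\varepsilon A\dot\gamma$, $A$ parallel, on a fixed space $Q$. It depends smoothly on $\varepsilon\in\R$.

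Let $\mathcal Z\subset Q$ be the fibre over a point $x_0\in M$, and let $V=T_{x_0}M$. For $\xi\in V$, let $B(\xi)$ be the complete vector field on $\mathcal Z$ which moves $\hat x$ with velocity $A\xi$ and keeps $A$ parallel. For $K\in\mathfrak{so}(V)$, let $K^*$ generate $A\mapsto Ae^{tK}$. By (ii), $\mathcal Z$ is a single orbit of these vector fields.

Let $\mathcal X$ be the space of vector fields on $\mathcal Z$ which are locally uniform limits, as $\varepsilon\to0$, of vector fields on $\mathcal Z$ tangent to the rolling orbits of $(M,\varepsilon^2g)$. The field \eqref{rol} now reads $AR(X,Y)-\varepsilon^2\hat R(AX,AY)A$. Carry it to $\mathcal Z$ by rolling along a fixed path of $M$ and let $\varepsilon\to0$. The Ambrose--Singer theorem then shows that $\mathcal X$ contains every $K^*$.

Rolling along a loop at $x_0$ with holonomy $h$ gives orbit-preserving diffeomorphisms $\Phi_\varepsilon$ of $\mathcal Z$, with $\Phi_0(A)=Ah^{-1}$. Hence $\mathcal X$ is invariant under $SO(V)$. By (H3), we may choose the loop so that $h=1$ and its development ends at a given $\xi$. Then $\partial_\varepsilon\Phi_\varepsilon|_0=B(\xi)$. By convergence of Euler's scheme, the iterates $\Phi_\varepsilon^{\lfloor t/\varepsilon\rfloor}$ tend to the time $t$ flow of $B(\xi)$, locally in $C^1$. So $\mathcal X$ is also invariant under these flows.

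The values of $\mathcal X$ at a point therefore contain those of $[K^*,B(\xi)]=B(K\xi)$, hence those of all $B(\xi)$ because $n\geq2$. By the Orbit Theorem, they fill the tangent space of $\mathcal Z$. Thus, given a compact subset of $\mathcal Z$, all rolling orbits which meet it are open when $\varepsilon$ is small.

Fix $\hat x_0\in\hM$. By (ii), every rolling orbit contains a point over $\hat x_0$. Rolling from there to $x_0$ along a minimizing geodesic, we reach a point of $\mathcal Z$ with $d(\hat x,\hat x_0)\leq\varepsilon\operatorname{diam}(M,g)$. Hence all orbits are open for small $\varepsilon$, and $Q$ is connected.
\end{proof}

\subsection{Elementary Obstructions when $\hn-n=1$}

Assume now that $\hn=n+1$. We write $m=\hn$, and we use $\ip{\cdot}{\cdot}$, $\nabla$ and $\cR$ for the metric, connection and curvature operator of $\hM$. An oriented hyperplane is identified with its unit normal $\nu$. Then $G$ is the unit tangent bundle, and $\D|_\nu$ is the horizontal lift of $\nu^\perp$. A submanifold of $G$ is called \emph{invariant} if its tangent spaces contain $\D$.

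\begin{definition}\label{types}
A nonempty connected open subset $\Omega\subset\hM$ is of type
\begin{itemize}
\item[(T)] if it is isometric to $(B\times F,\,g_B+f^2g_F)$, where $B$ and $F$ have positive dimension and $f$ is a positive function on $B\times F$;
\item[(E)] if it carries a symmetric two-tensor $L$, not a constant multiple of $\hg$, and a one-form $\lambda$ such that
\begin{equation}\label{sin}
(\nabla_XL)(Y,Y)=2\ip XY\lambda(Y);
\end{equation}
\item[(S)] if it is locally isometric to an irreducible symmetric space of rank at least two.
\end{itemize}
\end{definition}

Equation \eqref{sin} is Sinyukov's equation. Locally, it has a solution which is not a constant multiple of $\hg$ exactly when some Riemannian metric, not proportional to $\hg$, has the same unparametrized geodesics, cf.\ \cite{BM}. Examples are the ellipsoids and the Levi-Civita metrics $\sum_i\prod_{j\neq i}|u_i(x_i)-u_j(x_j)|\,dx_i^2$.

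We shall recognize type (T) as follows. Let $U$ be a proper nonzero subbundle of $T\Omega$. For $\eta\in U^\perp$, define the tensor $B_\eta(X,Y)=\ip{\nabla_XY}{\eta}$, where $X\in T\Omega$ and $Y\in U$. Consider the condition
\begin{equation}\label{tw}
B_\eta(X,Y)=0\quad\text{for all }\eta\in U^\perp,\ Y\in U,\ X\perp Y.
\end{equation}
It says that each $B_\eta$ is a multiple of the metric. Equivalently, $U$ is integrable with umbilic leaves and $U^\perp$ is integrable with totally geodesic leaves. By \cite{PR}, this holds if and only if $\Omega$ is locally a twisted product with $U=TF$.

\begin{proposition}\label{obs}
If $\Omega$ is of type (T), (E) or (S), then $\pi^{-1}(\Omega)$ contains an invariant submanifold of positive codimension.
\end{proposition}

\begin{proof}
For (T), take the unit vectors of $TF$ and use \eqref{tw}. For (E), the non-constant function $L(\nu,\nu)$ is a first integral of $\D$ by \eqref{sin}; take a regular level set. For (S), take the parallel translates of one unit vector over a ball.
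\end{proof}

\section{Submanifolds Adapted to a Curvature Operator}\label{sec:alg}

In this section, $\cR$ is a curvature operator on a Euclidean space $E$ of dimension $m\geq3$, and $\cS$ is a submanifold of positive codimension of the unit sphere. We denote by $N_\nu$ the normal space of $\cS$ in the sphere, by $A_w$ its shape operators, and by $\cL$ the set of pairs $(\nu,w)$ with $\nu\in\cS$ and $w\in N_\nu$. Hyperplanes are linear. We call $\cS$ \emph{adapted} if
\begin{equation}\label{ad}
\cR(w\wedge\nu)\wedge\nu=0
\end{equation}
on $\cL$. In that case $\cR(w\wedge\nu)=Jw\wedge\nu$ for a unique linear map $J=J_\nu:N_\nu\to\nu^\perp$, and $\ip{Jw}{w'}$ is symmetric on $N_\nu$.

\begin{theorem}\label{alg}
If $\cS$ is adapted then, after shrinking $\cS$, one of the following holds.
\begin{enumerate}
\item[(a)] $\cS$ lies in a hyperplane.
\item[(b)] All the spaces $N_\nu$ lie in one hyperplane.
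\item[(c)] $\dim\cS=m-2$ and a nonzero quadratic form vanishes on $\cS$.
\item[(d)] There is a constant $\kappa$ such that $\cR(w\wedge\nu)=\kappa\,w\wedge\nu$ on $\cL$.
\end{enumerate}
\end{theorem}

The proof takes up the rest of the section.

\subsection{Adapted Cones}

Let $C\subset E\setminus\{0\}$ be a cone, that is, a submanifold with $w\in T_wC$ for all $w\in C$. Let $U$ be its normal bundle, $h$ its second fundamental form and $S_\nu$ its shape operators. We call $C$ adapted if \eqref{ad} holds for all $w\in C$ and $\nu\in U_w$. Then
\begin{equation}\label{y}
\cR(w\wedge\nu)=y\wedge\nu\qquad(\nu\in U_w)
\end{equation}
for some $y=y(w)$. This vector is unique if $\operatorname{rank}U\geq2$. If $\operatorname{rank}U=1$, we make it unique by requiring it to be tangent to $C$.

Let $w_t$ be a geodesic of $C$, let $y_t=y(w_t)$, and let $\nu_t,\nu'_t$ be unit normal fields along $w_t$ which are parallel for the normal connection. The symmetry of $\cR$, applied to $w_0\wedge\nu_0$ and $w_t\wedge\nu'_t$, gives
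\[
\Psi(t)\ip{\nu_0}{\nu'_t}=\ip{y_0}{\nu'_t}\ip{\nu_0}{w_t}-\ip{w_0}{\nu'_t}\ip{\nu_0}{y_t},
\qquad \Psi(t):=\ip{y_0}{w_t}-\ip{w_0}{y_t}.
\]
Put $\sigma=\ip{S_\nu\dot w}{\dot w}$, $\vartheta=\ip{S_\nu\dot w}{y}$ and $b=\ip y\nu$. Define $\sigma',\vartheta',b'$ in the same way from $\nu'$. With coefficients evaluated at $t=0$,
\begin{align*}
\ip{\nu_0}{w_t}&=\tfrac12\sigma t^2+\tfrac16\dot\sigma t^3+O(t^4),&
\ip{y_0}{\nu'_t}&=b'-\vartheta't+O(t^2),\\
\ip{w_0}{\nu'_t}&=\tfrac12\sigma't^2+\tfrac13\dot\sigma't^3+O(t^4),&
\ip{\nu_0}{y_t}&=b+(\dot b+\vartheta)t+O(t^2).
\end{align*}
Therefore
\begin{multline}\label{exp}
\Psi(t)\ip{\nu_0}{\nu'_t}=\tfrac12(b'\sigma-b\sigma')t^2\\
+\tfrac16\big(b'\dot\sigma-2b\dot\sigma'-3\dot b\sigma'-3\vartheta'\sigma-3\vartheta\sigma'\big)t^3+O(t^4).
\end{multline}
Taking $\nu'=\nu$ shows that $\Psi(t)=O(t^3)$.

\begin{proposition}\label{codim2}
Let $C$ be an adapted cone of codimension at least two. After shrinking, either $C$ lies in a hyperplane, or $y$ is tangent to $C$ and $h(y,\cdot)=0$.
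\end{proposition}

\begin{proof}
If $\nu\perp\nu'$, then $\ip{\nu_0}{\nu'_t}=O(t^2)$, so both coefficients in \eqref{exp} vanish. Let $y^U$ be the normal part of $y$.

Suppose that $y^U\equiv0$. Then $\vartheta'\sigma+\vartheta\sigma'=0$ for all orthonormal pairs $\nu,\nu'$. In other words, the symmetric product of $h(X,X)$ and $h(X,y)$ is a multiple of the metric of $U$. A product of two real linear forms is never definite in dimension at least two, so it is zero. As this holds for all $X$, we get $h(y,\cdot)=0$.

Otherwise we may assume that $y^U$ and $h$ do not vanish, because $C$ is linear where $h\equiv0$. Choose $\nu_0\perp y^U$ and $\nu'_0$ proportional to $y^U$. The relation $b'\sigma=b\sigma'$ gives $S_{\nu_0}=0$, so that $b=\sigma=\vartheta=0$ at $t=0$. This relation holds for all $t$, and its derivative is $b'\dot\sigma=\dot b\sigma'$. The cubic coefficient of \eqref{exp} then gives $\dot b\sigma'=0$. Since $\sigma'\neq0$ for a dense set of directions, $\dot b=0$ in every direction. Thus $U\cap(y^U)^\perp$ is a parallel subbundle with zero shape operators. It is a constant nonzero subspace orthogonal to $C$.
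\end{proof}

\begin{proposition}\label{codim1}
Let $C$ be an adapted cone of codimension one, with shape operator $S$. If $\operatorname{rank}S\geq2$ and $Sy\neq0$ everywhere, then a nonzero quadratic form vanishes on some open subset of $C$.
\end{proposition}

\begin{proof}
Here $\nabla$ is the connection of $C$, and $S$ is also viewed as a bilinear form. Put $\vartheta=S(y,\cdot)$ and $\Gamma=\nabla S$, which is a symmetric tensor. Put $\sigma(Y)=S(Y,Y)$ and $c(Y)=\Gamma(Y,Y,Y)$. By Proposition \ref{quadric} of the Appendix, it is enough to show that $\sigma$ divides $c$ at each point.

\emph{Step 1: an equation for $y$.} From $\dot\Psi(0)=0$ we get $\ip y{dw}=\ip w{dy}$. So $y$ is the gradient of $\frac12\ip yw$, and $p=\nabla y$ is symmetric. Differentiating $\ip y{\dot w}=\ip w{\dot y}$ twice along a geodesic with initial velocity $X$ gives
\[
\dddot\Psi(0)=\ip{\ddot y}{\dot w}-\ip{\dot y}{\ddot w}=(\nabla_Xp)(X,X)-2\vartheta(X)\sigma(X).
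\]
By \eqref{exp} with $\nu'=\nu$ and $b=0$, this equals $-6\vartheta(X)\sigma(X)$. The Gauss equation gives $(\nabla_Xp)Y-(\nabla_Yp)X=\vartheta(Y)SX-\vartheta(X)SY$. These two relations determine $\nabla p$:
\[
(\nabla_Xp)(Y,Y)=-2\vartheta(X)\sigma(Y)-2\vartheta(Y)S(X,Y).
\]
Differentiate once more and antisymmetrize. By the Ricci identity and the Gauss equation,
\[
(\nabla^2_{Y,X}p-\nabla^2_{X,Y}p)(Y,Y)=-2S(X,Y)p(SY,Y)+2\sigma(Y)p(SX,Y).
\]
Since $(\nabla_Y\vartheta)(Y)=\Gamma(y,Y,Y)+p(SY,Y)$, we obtain
\begin{equation}\label{null}
\vartheta(Y)\Gamma(X,Y,Y)-\vartheta(X)c(Y)=\Gamma(y,Y,Y)S(X,Y)
\end{equation}
for all complex tangent vectors $X,Y$ with $\sigma(Y)=0$.

If $\vartheta(y)\neq0$, take $X=y$. Then $c$ vanishes on $\{\sigma=0\}$, and $\sigma$ divides $c$ because it has no repeated factor. From now on, assume that $\vartheta(y)=0$ at the point considered.

\emph{Step 2: $\sigma$ divides $c-c_0\vartheta^3$ for some constant $c_0$.} Taking $X$ tangent to $\{\sigma=0\}$ in \eqref{null}, we see that $c/\vartheta^3$ is locally constant on this cone wherever $\vartheta\neq0$. If $\operatorname{rank}S\geq3$, the cone is irreducible and we are done. If $\operatorname{rank}S=2$, then $\sigma=\vartheta\ell$ for a linear form $\ell$ with $\ell(y)=2$. We have $c=c_0\vartheta^3$ on $\ker\ell$. On $\ker\vartheta$, equation \eqref{null} reads $6c+\ell\,\partial_yc=0$. The operator $\ell\,\partial_y$ on polynomials has nonnegative eigenvalues, so $c=0$ on $\ker\vartheta$. This proves the claim. We write $c=c_0\vartheta^3+3H\sigma$, with $H$ linear.

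\emph{Step 3: $c_0=0$.} By homogeneity, assume $|w|=1$. Put $\kappa=\ip yw$, and define a symmetric operator $K$ on $T_wC\cap w^\perp$ by $\ip{KX}Y=\ip{\cR(w\wedge X)}{w\wedge Y}$. Note that $Sw=0$. Differentiating \eqref{y} along $X$ and pairing with $w\wedge Y$ gives
\[
\ip{(K-\kappa)SX}Y=\ip{\cR(X\wedge\nu)}{w\wedge Y}.
\]
The right side is symmetric in $X,Y$, by the Bianchi identity and \eqref{y}. Hence $K$ and $S$ commute. Let $(e_i)$ be a common orthonormal eigenbasis, with eigenvalues $k_i$ and $s_i$.

Along the geodesic with initial velocity $e_i$, at $t=0$, we have $\ddot w=s_i\nu$, $\dot\nu=-s_ie_i$ and $\ddot\nu=-(\nabla_{e_i}S)e_i-s_i^2\nu$. Moreover $\ip{\dot y}w=y_i$ and $\Gamma(e_i,e_i,w)=-s_i$. Differentiating \eqref{y} twice and pairing with $w\wedge e_j$ therefore gives
\begin{equation}\label{third}
(k_j-\kappa)\Gamma_{iij}=(1+2\delta_{ij})s_iy_j.
\end{equation}
Now $\sum s_iy_i^2=0$, while the numbers $\vartheta_i=s_iy_i$ are not all zero. So we may assume that $\vartheta_1\vartheta_2\neq0$ and $s_1s_2<0$. By \eqref{third}, $k_1\neq\kappa$ and $\Gamma_{111}/(3s_1)=\Gamma_{221}/s_2$. On the other hand, $\Gamma_{iij}=c_0\vartheta_i^2\vartheta_j+(1+2\delta_{ij})s_iH_j$. Hence
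\[
c_0\vartheta_1\Big(\frac{\vartheta_1^2}{3s_1}-\frac{\vartheta_2^2}{s_2}\Big)=0.
\]
The bracket is nonzero because $s_1s_2<0$, so $c_0=0$.
\end{proof}

\subsection{Proof of Theorem \ref{alg}}

\begin{proposition}\label{Jinv}
If $\cS$ is adapted and $JN_\nu\subset N_\nu$ for all $\nu\in\cS$, then (a) or (d) holds after shrinking.
\end{proposition}

\begin{proof}
If $w,w'$ are parallel normal fields along a curve, the derivative of $\ip{\cR(w\wedge\nu)}{w'\wedge\nu}$ is $\ip{Jw}{\dot w'}+\ip{Jw'}{\dot w}=0$. So $J$ is parallel. If it has a single eigenvalue, we get (d).

Otherwise $N=N^1\oplus N^2$, where the summands are parallel and $J$ has disjoint spectra on them. The symmetry of $\cR$ gives
\begin{equation}\label{orth}
\ip{w\wedge\nu}{w'\wedge\nu'}=0\qquad(\nu,\nu'\in\cS,\ w\in N^1_\nu,\ w'\in N^2_{\nu'}).
\end{equation}
Differentiating once in each variable at $\nu=\nu'$ gives $A_wA_{w'}=0$. Let $\Delta$ be the common kernel of the $A_w$, $w\in N^1$; we may assume that it has constant rank. Then $\IM A_{w'}\subset\Delta$ for $w'\in N^2$. If $\Delta=T\cS$, then $N^1$ is a constant subspace and (a) holds.

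If not, fix $\nu_0$ and choose $w\in N^1_{\nu_0}$ and $X$ with $\ip{A_wX}X\neq0$. Let $\nu'_t$ be a curve from $\nu_0$ with velocity $X$, and let $w'_t$ be a section of $N^2$ along it. Then $\ip w{\nu'_t}\neq0$ for small $t\neq0$. Let $\nu_s$ be any curve from $\nu_0$ tangent to $\Delta$. The constant vector $w$ stays in $N^1$ along $\nu_s$, so \eqref{orth} gives
\[
\frac{\ip{\nu_s}{w'_t}}{\ip{\nu_s}{\nu'_t}}=\frac{\ip w{w'_t}}{\ip w{\nu'_t}}.
\]
The left side is thus independent of $s$. Letting $t\to0$, we get $\ip{\nu_s}{w'_0}=0$. Hence the form $\ip{A_{w'_0}\cdot}{\cdot}$ vanishes on $\Delta$. Since $\IM A_{w'_0}\subset\Delta$, it follows that $A_{w'_0}=0$. So $N^2$ is constant and (a) holds.
\end{proof}

\begin{proposition}\label{curves}
Theorem \ref{alg} holds when $\dim\cS=1$.
\end{proposition}

\begin{proof}
If $m=3$, view $\cR$ as a symmetric operator on $E$ by Hodge duality. Then \eqref{ad} reads $\ip{\cR\dot\nu}\nu=0$. So $\ip{\cR\nu}\nu$ is a constant $\kappa$. We get (d) if $\cR=\kappa$, and (c) otherwise.

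Let $m\geq4$. Unless (a) holds, we may assume that $\cS$ has a Frenet frame
\[
e_1=\nu,\quad \dot e_1=e_2,\quad \dot e_2=-e_1+ke_3,\quad \dot e_3=-ke_2+\tau e_4,\qquad k\tau\neq0.
\]
Put $N'=\{e_1,e_2,e_3\}^\perp$. If $w$ is a section of $N'$, then $\dot w\in N$. Differentiating $\cR(w\wedge e_1)=Jw\wedge e_1$ gives
\[
\cR(w\wedge e_2)=Jw\wedge e_2+z\wedge e_1,\qquad z=\tfrac d{dt}(Jw)-J\dot w.
\]
Pair this with $w'\wedge e_1$, where $w'\in N$, and use the symmetry of $\cR$: we get $z\perp N$. Pair it with $\frac d{dt}(e_3\wedge e_1)$, whose image under $\cR$ is $\frac d{dt}(Je_3\wedge e_1)$: we get $\ip w{Je_3}=\ip{Jw}{e_3}-k\ip z{e_2}$, so $z\perp e_2$. Therefore $\cR(w\wedge e_2)=Jw\wedge e_2$.

Near a point where $\ip w{e_4}\neq0$, the spaces $N'$ sweep out a cone with normal space $\Span(e_1,e_2)$. We have just shown that it is adapted, with $y=Jw$. No open subset of it lies in a hyperplane, because $k\tau\neq0$. By Proposition \ref{codim2}, after shrinking, $Jw$ is orthogonal to $e_1$, $e_2$ and $\dot e_2$. Thus $JN'\subset N'$. For $w=e_4$, we then find $0=\ip z{e_2}=\tau\ip{Je_3}{e_2}$. Hence $JN\subset N$, and Proposition \ref{Jinv} applies.
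\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
We may assume that $\dim\cS\geq2$. On an open subset of $\cL$ where the map $(\nu,w)\mapsto w$ has constant rank, its image is locally a cone $C$. Since $\ip\nu{dw}=0$ on $\cL$, the vector $\nu$ is normal to $C$. Both $\cL$ and the unit normal bundle of $C$ have dimension $m-1$, so they coincide locally. It follows that $C$ is adapted. As the normal spaces $N_\nu$ are linear, it suffices to check (b), or the hypothesis of Proposition \ref{Jinv}, on an open subset of $\cL$.

If $C$ has codimension at least two, Proposition \ref{codim2} gives either (b), or $\ip y\nu=\ip y{d\nu}=0$. In the latter case $Jw=y\in N_\nu$, and Proposition \ref{Jinv} applies.

If $C$ has codimension one, then $\cS$ is its Gauss image, so $\operatorname{rank}S=\dim\cS\geq2$. If $Sy=0$ on an open set, then again $\ip y{d\nu}=0$ and Proposition \ref{Jinv} applies. Otherwise, Proposition \ref{codim1} gives a symmetric operator $P\neq0$ with $\ip{Pw}w=0$ on an open subset of $C$. After shrinking, $\nu=\pm Pw/|Pw|$. We get (a) if $P$ is singular, and (c), with the form $\ip{P^{-1}\nu}\nu$, if $P$ is invertible.
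\end{proof}

\section{The Orbits of $\D$ when $\hn-n=1$}

\begin{theorem}\label{berger}
Let $\hn=n+1\geq3$, and let $\Oh$ be a non-open orbit of $\D$. Then one of the following holds.
\begin{enumerate}
\item[(i)] $\dim\Oh=n$, and $\pi$ immerses $\Oh$ as a complete totally geodesic hypersurface.
\item[(ii)] There is an open dense subset $O$ of $\Oh$ such that every point of $\pi(O)$ has a neighbourhood in $\hM$ of type (T), (E) or (S).
\end{enumerate}
\end{theorem}

\subsection{General Properties of Invariant Submanifolds}

The rank of $\pi|_\Oh$ is at least $n$. If it equals $n$ on an open subset, the image is locally a hypersurface with normal $\nu$, and so $\dim\Oh=n$. This hypersurface is totally geodesic since $\nu$ is parallel along it. It is complete since its geodesics lift to curves tangent to $\D$ for all time. This is case (i).

Otherwise $\pi|_\Oh$ is a submersion on an open dense subset. So it suffices to consider an invariant submanifold $\cS$ of positive codimension which submerses onto an open set $\Omega$, and to prove that $\Omega$ is of type (T), (E) or (S) after shrinking $\cS$. We take the fibres $\cS_x$ connected, and write $\cL_x$ for their normal bundles in the unit spheres.

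For $X,Y\perp\nu$, the vertical part of the bracket of the corresponding sections of $\D$ is $\pm\hat R(X,Y)\nu$, and it is tangent to $\cS_x$. This is exactly \eqref{ad}. Thus \emph{every fibre $\cS_x$ is adapted to $\cR_x$}.

Consider the four maps $\nu$, $w$, $\nu\otimes\nu$ and $w\wedge\nu$. For each of them, the span of its derivatives along the fibres, up to a given order, has constant rank after shrinking. These spans stabilize, and the final one is constant along the fibres. So each of the four maps spans a smooth vector bundle over $\Omega$, and each fibre of that bundle is already spanned by the values on any nonempty open subset of $\cL_x$. By Theorem \ref{alg}, one of the cases (a)--(d) then holds on the whole of $\cS_x$ for all $x\in\Omega$. We treat them in turn. In the last three we assume that (a) fails, so that every nonempty open subset of $\cS_x$ spans $T_x\hM$.

Since $\cS$ is invariant and submerses onto $\Omega$, there is a unique normal field $Z(\nu)\in N_\nu$ such that the equation
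\begin{equation}\label{conn}
\nabla_X\nu=\ip X\nu Z
\end{equation}
defines a nonlinear connection on $\cS\to\Omega$. Its transport carries a vector $T$ tangent to a fibre according to $\nabla_XT=\ip XTZ+\ip X\nu\partial_TZ$. Put $a=-\ip Zw$, and define $w^\sharp\in T_\nu\cS_x$ by $\ip{w^\sharp}T=-\ip w{\partial_TZ}$. Then, for every $X\in T_x\hM$, there is a curve of pairs $(\nu,w)$ in $\bigcup_x\cL_x$, over a curve with velocity $X$, whose initial derivative is given by \eqref{conn} and
\begin{equation}\label{dw}
\nabla_Xw=aX+\ip X\nu w^\sharp.
\end{equation}
For $\psi=w\wedge\nu$, this gives
\begin{equation}\label{dpsi}
\nabla_X\psi=aX\wedge\nu+\ip X\nu\chi,\qquad \chi=w^\sharp\wedge\nu+w\wedge Z.
\end{equation}

\subsection{Degenerate Fibres and Quadrics}

\begin{proposition}
In case (a), $\Omega$ is locally of type (T).
\end{proposition}

\begin{proof}
Let $U_x=\Span\cS_x$. By \eqref{conn}, $B_\eta(X,\nu)=0$ for $X\perp\nu$. So every $\nu\in\cS_x$ is an eigenvector of the linear map $Y\mapsto B_\eta(\cdot,Y)$ from $U_x$ to $T_x\hM$. As $\cS_x$ is connected and spans $U_x$, this map is scalar. Hence \eqref{tw} holds.
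\end{proof}

\begin{proposition}
In case (c), $\Omega$ is locally of type (E).
\end{proposition}

\begin{proof}
A quadratic form vanishing on $\cS_x$ has rank at least three, since otherwise (a) would hold. So it is irreducible, and it generates the ideal of polynomials vanishing on the cone over $\cS_x$. We obtain locally a smooth field $L$ of such forms.

Let $\beta(\nu)$ be the vector defined by $\ip{\beta(\nu)}X=(\nabla_XL)(\nu,\nu)$. By \eqref{conn}, $\beta(\nu)\wedge\nu=0$ on $\cS_x$. Hence $\beta(\nu)\wedge\nu=L(\nu,\nu)\Theta(\nu)$ for all $\nu\in T_x\hM$, with $\Theta$ linear. Since $\Theta(\nu)\wedge\nu=0$, we have $\Theta(\nu)=\alpha\wedge\nu$ for a vector $\alpha$. Then $\beta(\nu)-L(\nu,\nu)\alpha$ is proportional to $\nu$, that is,
\[
(\nabla_XL)(Y,Y)=\alpha(X)L(Y,Y)+2\ip XY\lambda(Y).
\]
The one-forms $\alpha$ and $\lambda$ are unique, hence smooth.

Let $(e_i)$ be an orthonormal eigenbasis of $L$ at a point. Given $i\neq j$, choose $k\neq i,j$ with $L(e_k,e_k)\neq0$. The Ricci identity gives
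\[
d\alpha(e_i,e_j)L(e_k,e_k)=-2L(\hat R(e_i,e_j)e_k,e_k)=0.
\]
So $\alpha=d\varphi$ locally, and $e^{-\varphi}L$ solves \eqref{sin}. It is not a multiple of $\hg$, because it is nonzero and has null vectors.
\end{proof}

\begin{proposition}
In case (b), either (c) holds or $\Omega$ is locally of type (T).
\end{proposition}

\begin{proof}
Let $U_x$ be the orthogonal complement of the span of the $N_\nu$, $\nu\in\cS_x$. The vectors of $U_x$ are tangent to the cone over $\cS_x$. So this cone and its normal spaces are locally invariant under translation by $U_x$. By \eqref{dw},
\begin{equation}\label{caseb}
B_w(X,Y)=-a\ip XY\qquad(Y\in U,\ X\perp\nu).
\end{equation}

Suppose that $\operatorname{rank}U\geq2$, and fix $w$ and $Y\neq0$. Then $B_w(X,Y)=0$ for every $X\perp Y$ which is orthogonal to $\nu+Y'$ for some small $Y'\in U$. For $\nu\notin U$, these $X$ contain an open subset of $Y^\perp$. Hence \eqref{tw} holds.

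Suppose that $U$ is spanned by a unit field $Y$. Define $B:U^\perp\to U^\perp$ by $\ip{Bw}X=B_w(X,Y)$. If $B\equiv0$, then \eqref{tw} holds. Otherwise, fix $x$ with $B_x\neq0$, and let $\bar\nu$ be the component of $\nu$ in $U^\perp$. By \eqref{caseb}, $Bw$ is proportional to $\bar\nu$, and it is nonzero on an open subset of $\cL_x$. The vectors $\bar\nu$ span $U^\perp$, so $B$ is invertible and $N_\nu=\R B^{-1}\bar\nu$. Hence $\dim\cS_x=m-2$ and $\ip{B^{-1}\bar\nu}{\bar\nu}=0$. This is (c), unless $B^{-1}$ is skew.

If $B^{-1}$ were skew, the one-form $\ip{B^{-1}\bar\nu}{d\bar\nu}$ would vanish on the hypersurface of $U^\perp$ swept out by the lines $\R\bar\nu$. Its differential is a symplectic form, and it would vanish on a hyperplane. Then $\dim U^\perp=2$ and the line $\R\bar\nu$ would be constant, which is case (a).
\end{proof}

\subsection{Fibres Invariant under a Holonomy System}

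It remains to treat case (d). The function $\kappa(x)$ is smooth. Put $W=\cR-\kappa\,\mathrm{id}$ and $\xi=\operatorname{grad}\kappa$. If $W\equiv0$, then $\Omega$ has constant curvature and polar coordinates give (T). So we assume that $W$ vanishes nowhere.

Let $\fg_x$ be the orthogonal complement of the bivectors $\psi=w\wedge\nu$. It is the Lie algebra of Killing fields of the sphere tangent to $\cS_x$, and it forms a smooth bundle. Since $W\psi=0$, we have $\IM W\subset\fg$. Differentiating $W\psi=0$ by means of \eqref{dpsi} gives
\begin{equation}\label{dW}
(\nabla_XW)\psi+aW(X\wedge\nu)=\ip X\nu\omega,\qquad \omega:=-W\chi\in\fg.
\end{equation}
Take $X=e_i$ in an orthonormal basis, wedge with $e_i$ and sum. The two Bianchi identities give $\nu\wedge\omega=-\xi\wedge\psi$. So, for some vector $\zeta$,
\begin{equation}\label{omega}
\omega=w\wedge\xi+\nu\wedge\zeta.
\end{equation}

After shrinking, $T\Omega$ splits orthogonally into smooth $\fg$-irreducible subbundles. Indeed, one can take the eigenbundles of a section of the symmetric commutant of $\fg$ with the largest number of eigenvalues. By the first Bianchi identity, $W$ is the direct sum of curvature operators on these subbundles. Let $V_1$ be one of them on which the component $W_1$ is nonzero, and let $V_2=V_1^\perp$. We write $X=X_1+X_2$ accordingly, and the tensors $B_\eta$ refer to $U=V_1$.

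The ideal $\fk=\fg\cap\bw V_1$ of $\fg$ contains $\IM W_1$, and it is irreducible on $V_1$. To see this, split $V_1$ into $\fk$-irreducible summands. Then $W_1$ splits too, so $\fk$ contains a nonzero element acting on only one summand. That summand is a full isotypic component of $\fk$. It is therefore preserved by $\fg$, and so it equals $V_1$.

If $\fk$ is transitive on the sphere of $V_1$, then $w_1\wedge\nu_1=0$ on $\cL_x$, whence $\fk=\bw V_1$. After shrinking, either this holds everywhere or $\fk$ is nowhere transitive.

\begin{proposition}
If $\fk=\bw V_1$, then $\Omega$ is locally of type (T).
\end{proposition}

\begin{proof}
Here $\dim V_1\geq2$, and $V_2\neq0$ because $\fg\neq\bw T\Omega$. We may assume that $\nu_1$ and $\nu_2$ do not vanish. Then $w=r\nu+\eta$, with $r\in\R$ and $\eta\in V_2$. These vectors $\eta$ span $V_2$. Indeed, if $\eta_0\in V_2$ is orthogonal to all of them, then $V_1\wedge\eta_0\subset\fg$, and $\eta_0=0$ because $\fg$ preserves $V_1$.

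For $X\perp\nu$, equation \eqref{dw} gives $\nabla_X\eta\in aX+\R\nu$. Hence $B_\eta(X,Y)=0$ if $Y\in V_1$ is orthogonal to $X$ and $\nu$. Apply this to $X=|\nu_1|^2X_2-\ip{X_2}\nu\nu_1$, with $X_2\in V_2$ arbitrary. Rotations $k\in SO(V_1)$ near the identity preserve $\cL_x$ locally and fix $\eta$ and $\nu_2$. Thus, for $Y\perp\nu_1$,
\[
|\nu_1|^2B_\eta(X_2,kY)=\ip{X_2}\nu B_\eta(k\nu_1,kY).
\]
By analyticity in $k$, this holds on all of $SO(V_1)$. Composing $k$ with the half-turn in the plane of $\nu_1$ and $Y$ changes the sign of the left side only. So both sides vanish, and \eqref{tw} follows.
\end{proof}

In the two remaining propositions, $\fk$ is not transitive, so (H1) applies to $\fk$ and $W_1$.

\begin{proposition}
If $\fk$ is not transitive and $V_2=0$, then $\Omega$ is of type (S).
\end{proposition}

\begin{proof}
By (H1), $\Omega$ is Einstein, so $\cR$ is divergence free. Take $X=e_i$ in \eqref{dW}, pair with $e_i\wedge Y$ and sum:
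\[
-\ip{w\wedge\nu}{\xi\wedge Y}+a\rho\ip\nu Y=\ip\omega{\nu\wedge Y}.
\]
For $Y=w$, the right side vanishes since $\omega\in\fg$. So $\ip\xi\nu=0$ for all $\nu\in\cS_x$, whence $\xi=0$. For $Y=\nu$, we then get $a=0$ for all $w$, that is, $Z=0$.

Thus $\cS$ is tangent to the whole horizontal distribution. It follows that $\fg$ is parallel and contains $\IM\cR$. This forces $\kappa=0$, so the holonomy algebra of $\Omega$ is $\IM W=\fg$. We conclude by (H2).
\end{proof}

\begin{proposition}
If $\fk$ is not transitive and $V_2\neq0$, then $\Omega$ is locally of type (T).
\end{proposition}

\begin{proof}
\emph{Step 1: the component $\omega_1\in\fk$ of $\omega$ vanishes.} We may assume that $\nu_2\neq0$. Subtracting multiples of $\nu$, rewrite \eqref{omega} as $\omega=w'\wedge\xi'+\nu\wedge\zeta'$, with $w',\xi',\zeta'$ orthogonal to $\nu_2$. Then $|\nu_2|^2\zeta'=\omega\nu_2\in V_2$. So $\omega_1=w'_1\wedge\xi'_1$ is decomposable.

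Suppose that $\omega_1\neq0$, and let $P\subset V_1$ be its plane. Write $\fk=\fk_0\oplus\fk'$, the kernel and the image of $\operatorname{ad}\omega_1$. Then $\fk_0$ preserves $P$, and $\fk'\subset P\wedge P^\perp$. The space $T=\fk'e\subset P^\perp$ does not depend on the unit vector $e\in P$, since $\fk'$ is invariant under the rotations of $P$. It is preserved by $\fk_0$, and $\fk'\subset P\wedge T$. Hence $P\oplus T$ is $\fk$-invariant and equals $V_1$. Then $\fk e=V_1\cap e^\perp$, so $\fk$ is transitive, a contradiction.

\emph{Step 2: $B_\eta$ commutes with $\fk$.} Let $K$ be a section of $\fk=\IM W_1$. By Step 1, $\ip K\chi=0$. Differentiating $\ip K\psi=0$ therefore gives
\begin{equation}\label{dK}
\ip{\nabla_XK}\psi=-a\ip{KX}\nu\qquad\text{for all }X.
\end{equation}
Consequently, if $\sum K_iX^i=0$ at a point, then $\sum\nabla_{X^i}K_i$ belongs to $\fg$ and preserves $V_1$. For $Y\in V_1$ and $\eta\in V_2$, we have $\ip{(\nabla_XK)Y}\eta=B_\eta(X,KY)$. Taking $X\in V_2$, we get $B_\eta(V_2,V_1)=0$.

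On $V_1$, write $B_\eta(X,Y)=\ip{BX}Y$. We have shown that $\sum K_iX^i=0$ implies $\sum K_iBX^i=0$. So there is an endomorphism $\phi$ of $V_1$ with $KB=\phi K$ for all $K\in\fk$. For an orthonormal basis $(K_i)$ of $\fk$, we have $\sum K_i^2=-c\,\mathrm{id}$ with $c>0$. In the Hilbert--Schmidt norm, $K_iB=\phi K_i$ gives $|B|=|\phi|$ and $\sum\ip{K_i\phi}{BK_i}=c|\phi|^2$. Hence $\sum|K_i\phi-BK_i|^2=0$, so $K\phi=BK$ as well.

It follows that $B-\phi$ anticommutes with $\fk$. It then both commutes and anticommutes with $[\fk,\fk]$, so it vanishes on $[\fk,\fk]V_1$. This space is $V_1$, because the only irreducible abelian algebra, $\mathfrak{so}(2)$, is transitive. So $B=\phi$, and $B$ commutes with $\fk$.

\emph{Step 3: $B$ is scalar.} By (H1), there are $\eta_0,\eta_1\in V_2$ such that
\[
B_\eta(X,Y)=\ip{\eta_1}\eta\ip XY+\ip{\eta_0}\eta\ip{IX}Y\qquad(X,Y\in V_1).
\]
The second term is present only if the commutant of $\fk$ contains a complex structure $I$. Suppose that it is nonzero at some point. Then $I$ is a smooth section of $\fk$ nearby, and for $X\in V_1$,
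\[
\nabla_XI=\tau_X+X\wedge\eta_0-IX\wedge\eta_1,\qquad\tau_X\in\bw V_1.
\]
Take $X\in\Span(\nu_1,w_1)$. Since $I\in\fg$, the vector $IX$ is orthogonal to $\nu$ and $w$. So \eqref{dK} gives
\[
\ip{\tau_X}{w_1\wedge\nu_1}+\ip{X\wedge\eta_0}{w\wedge\nu}=0.
\]
This remains true when $e^{tI}$ is applied to $X$, $\nu$ and $w$, first for small $t$ and then for all $t$ by analyticity. At $t=\pi$, the first term changes sign and the second does not. Hence $\ip{X\wedge\eta_0}\psi=0$. The same equality is trivial when $X\in V_1$ is orthogonal to $\nu_1$ and $w_1$. Thus $V_1\wedge\eta_0\subset\fg$, which forces $\eta_0=0$. This contradiction proves \eqref{tw}.
\end{proof}

All cases are covered, and Theorem \ref{berger} is proved.

\section{Controllability Results}

\subsection{The Case $\hn-n=1$}

\begin{theorem}\label{main}
Let $(\hM,\hg)$ be a connected complete oriented Riemannian manifold of dimension $n+1\geq3$. Consider the following statements.
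\begin{enumerate}
\item[(i)] $\hM$ has no complete immersed totally geodesic hypersurface, and no open subset of type (T), (E) or (S).
\item[(ii)] For every closed oriented $(M,g)$ of dimension $n$ with holonomy group $SO(n)$, the rolling of $(M,\varepsilon^2g)$ on $\hM$ is completely controllable for all small enough $\varepsilon>0$.
\item[(iii)] The rolling on $\hM$ of some complete oriented $n$-dimensional manifold is completely controllable.
\end{enumerate}
Then $(i)\Rightarrow(ii)\Leftrightarrow(iii)$. If $(\hM,\hg)$ is real analytic, the three statements are equivalent.
\end{theorem}

\begin{proof}
By Theorem \ref{small}, both (ii) and (iii) are equivalent to the controllability of $\D$. If (i) holds, all orbits of $\D$ are open by Theorem \ref{berger}. Since $G$ is connected, $\D$ is controllable.

If (i) fails, $G$ contains an invariant submanifold of positive codimension: either the normal lift of a piece of totally geodesic hypersurface, or the one given by Proposition \ref{obs}. All iterated brackets of sections of $\D$ are tangent to it. In the analytic case, Nagano's theorem shows that the orbits through its points are not open.
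\end{proof}

\begin{corollary}
Let $\hM$ be real analytic of dimension three. Some surface rolls controllably on $\hM$ if and only if $\hM$ contains no totally geodesic surface, no open subset with a metric of the form $dt^2+f(t,z)^2g_F$ on the product of an interval and a surface $F\ni z$, and no open subset with a non-proportional geodesically equivalent metric.
\end{corollary}

\begin{proof}
Type (S) requires dimension at least five, and a twisted product with $\dim B=2$ contains totally geodesic surfaces. The proof of Theorem \ref{main} shows that any piece of totally geodesic surface prevents controllability.
\end{proof}

\subsection{Arbitrary Codimension}

By Theorem \ref{small} and Remark \ref{proj}, two complete metrics on $\hM$ with the same unparametrized geodesics either both admit a controllably rolling $n$-manifold, or neither does. The first alternative is the typical one.

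\begin{proposition}\label{generic}
Let $2\leq n<\hn$. The metrics on $\hM$ for which $\D$ is bracket generating contain an open dense set in the Whitney $C^\infty$ topology. For the complete ones among them, small round $n$-spheres roll controllably.
\end{proposition}

\begin{proof}
Let $B_1,B_2$ be the first two standard horizontal fields on the orthonormal frame bundle, which we map to $G$ by $(e_k)\mapsto e_1\wedge\dots\wedge e_n$. By the structure equations and induction on $j\geq2$, the horizontal and vertical parts of $\operatorname{ad}_{B_1}^jB_2$ are
\[
(\hat\nabla_{e_1}^{j-2}\hat R)(e_1,e_2)e_1\qquad\text{and}\qquad(\hat\nabla_{e_1}^{j-1}\hat R)(e_1,e_2),
\]
up to nonzero constants and terms of lower order in $\hg$. They have orders $j$ and $j+1$ respectively. Let $v_j$ be the image of this bracket in $TG/\D$, a space of dimension $d=(n+1)(\hn-n)$.

Take coordinates with $\partial_k=e_k$ at the origin, and let $i\leq n<\alpha$ and $l\geq2$. Adding a multiple of $x_1^{l-1}x_i\,dx_2dx_\alpha$ to $\hg$ does not change its $(l-1)$-jet at the origin. Among the numbers $\ip{(\hat\nabla_{e_1}^{l-2}\hat R)(e_1,e_2)e_{i'}}{e_{\alpha'}}$ with $i'\leq n<\alpha'$, it changes exactly the one with $(i',\alpha')=(i,\alpha)$. By triangularity, the map from $(2k+1)$-jets of metrics to $(v_2,v_4,\dots,v_{2k})$ is a submersion.

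The $k$-tuples which do not span $\R^d$ have codimension $k-d+1$. For large $k$, this exceeds the dimension of the frame bundle. So the jets for which spanning fails in some frame form a closed semialgebraic set of codimension greater than $\hn$. Thom's transversality theorem gives the first claim. The second follows from Chow's theorem and Theorem \ref{small}.
\end{proof}

\begin{remark}
Analyticity cannot be dropped from the last assertion of Theorem \ref{main}. Take a complete metric which is flat near a small closed ball. Perturb it outside the ball, using Proposition \ref{generic}, so that $\D$ is bracket generating there. Every orbit of $\D$ leaves the ball along a geodesic, so $\D$ is controllable, although the ball is of type (T).
\end{remark}

\section{Appendix}

The following form of the Maschke--Pick--Berwald theorem is due to Nomizu and Pinkall \cite{NP}. We include a short proof.

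\begin{proposition}\label{quadric}
Let $C\subset\R^m$ be a hypersurface whose second fundamental form $S$ has rank at least two. Assume that $S(Y,Y)$ divides $(\nabla_YS)(Y,Y)$ at each point. Then $C$ lies locally in a quadric. If $C$ is a cone, this quadric is defined by a quadratic form.
\end{proposition}

\begin{proof}
Write $C$ as a graph $z=f(t)$, and put $\sigma(Y)=f''(Y,Y)$. The hypothesis becomes $f'''(Y,Y,Y)=3H(Y)\sigma(Y)$ for a smooth one-form $H$. Put $\Lambda(X,Y)=(\partial_XH)(Y)-H(X)H(Y)$. Differentiating along $X$ gives
\[
\tfrac13f''''(X,Y,Y,Y)=\Lambda(X,Y)\sigma(Y)+2H(X)H(Y)\sigma(Y)+2H(Y)^2f''(X,Y).
\]
View each term as a one-form in the variable $Y$, evaluated on $X$. The left side is exact, and so is the sum of the last two terms. Hence $\sigma\Lambda(\cdot,Y)$ is exact, and by Euler's identity it equals $\frac14d(\sigma\Lambda(Y,Y))$. So $\sigma$ divides $\Lambda(Y,Y)\,d\sigma$. As $\sigma$ has no repeated factor, it divides $\Lambda(Y,Y)$, and then $\Lambda$ is a multiple of $f''$.

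In particular $H$ is closed. Write $H=-d\log r$ with $r>0$. Then $r''=-r\Lambda=\mu f''$ for a function $\mu$. The tensor $d\mu\otimes f''$ is symmetric and $f''$ has rank at least two, so $\mu$ is constant. Thus $r=\mu f+\ell$, with $\ell$ affine. The third derivative of $\frac12\mu f^2+\ell f$ in a direction $Y$ is $rf'''(Y,Y,Y)+3\,dr(Y)\sigma(Y)=0$. So this function is a polynomial $P(t)$ of degree at most two, and $C$ lies in the quadric $\frac12\mu z^2+\ell(t)z=P(t)$. The equation is nontrivial since $r\neq0$.

If $C$ is a cone, each homogeneous part of the equation vanishes on $C$. The linear part is zero because $S\neq0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{Alex} B. Alexandrov, \emph{On weak holonomy}. arXiv:math/0403479.

\bibitem{Berger} M. Berger, \emph{Sur les groupes d'holonomie homog\`ene des vari\'et\'es \`a connexion affine et des vari\'et\'es riemanniennes}. Bull. Soc. Math. France 83 (1955), 279--330.

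\bibitem{BM} A. V. Bolsinov and V. S. Matveev, \emph{Geometrical interpretation of Benenti systems}. J. Geom. Phys. 44 (2003), 489--506.

\bibitem{CK} Y. Chitour and P. Kokkonen, \emph{Rolling Manifolds: Intrinsic Formulation and Controllability}. arXiv:1011.2925.

\bibitem{Gray} A. Gray, \emph{Weak holonomy groups}. Math. Z. 123 (1971), 290--300.

\bibitem{Grong} E. Grong, \emph{Controllability of rolling without twisting or slipping in higher dimensions}. arXiv:1103.5258.

\bibitem{Helgason} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.

\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, Vol. I. Interscience, 1963.

\bibitem{LP} A. Lytchak and A. Petrunin, \emph{About every convex set in any generic Riemannian manifold}. arXiv:2103.15189.

\bibitem{MCKW} A. Mortada, Y. Chitour, P. Kokkonen and A. Wehbe, \emph{Controllability results for the rolling of 2-dimensional against 3-dimensional Riemannian manifolds}. arXiv:2002.09744.

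\bibitem{MKC} A. Mortada, P. Kokkonen and Y. Chitour, \emph{Rolling Manifolds of Different Dimensions}. arXiv:1312.4885.

\bibitem{MW} T. Murphy and F. Wilhelm, \emph{Random manifolds have no totally geodesic submanifolds}. Michigan Math. J. 68 (2019), 323--335.

\bibitem{NP} K. Nomizu and U. Pinkall, \emph{Cubic form theorem for affine immersions}. Results Math. 13 (1988), 338--362.

\bibitem{Olmos} C. Olmos, \emph{A geometric proof of the Berger holonomy theorem}. Ann. of Math. 161 (2005), 579--588.

\bibitem{PR} R. Ponge and H. Reckziegel, \emph{Twisted products in pseudo-Riemannian geometry}. Geom. Dedicata 48 (1993), 15--25.

\bibitem{Simons} J. Simons, \emph{On the transitivity of holonomy systems}. Ann. of Math. 76 (1962), 213--234.

\bibitem{Szabo} Z. I. Szab\'o, \emph{Structure theorems on Riemannian spaces satisfying $R(X,Y)\cdot R=0$. I. The local version}. J. Differential Geom. 17 (1982), 531--582.

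\end{thebibliography}

\end{document}
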